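\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eop}{\hfill$\blacksquare$}
\newcommand{\eoe}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Pure synergistic Lyapunov functions for control-affine systems:
a converse theorem and arbitrarily slow switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synergistic Lyapunov function and feedback (SLFF) pair is pure if, in
every mode, the Lyapunov function is nonincreasing on the whole state
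space. We determine which smooth control-affine systems with a convex
input set have such a pair. A pure pair whose modes agree on the target
exists if and only if the system is asymptotically controllable with
small controls and some continuous feedback makes a smooth, proper,
positive definite function nonincreasing. On an $n$-dimensional manifold
$n+2$ modes suffice, and they stabilize the target globally when the
switching rule is evaluated along any unbounded sequence of times,
however sparse. On a compact manifold, every SLFF pair with a positive
synergy gap can be replaced by a pure one with $n+1$ modes. This number
is optimal, even among single-input systems that have an impure pair
with two modes. We give applications to conservative systems, to
backstepping with a vanishing gap, and to the 3D pendulum with
arbitrarily small torque.
\end{abstract}

\section{Introduction}

A logic variable lets a controller do what continuous state feedback
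cannot, for example stabilize a point of a compact manifold globally, or
park a nonholonomic vehicle. The usual price is that the logic must act
on time. A mode left running outside its intended region may drive the
state anywhere.

Mayhew, Sanfelice and Teel \cite{MST1,MST2} organized a large class of
such controllers around the notion of a synergistic Lyapunov function
and feedback (SLFF) pair. Each of finitely many modes carries a feedback
and a Lyapunov function. Wherever the current function stalls, another
one is smaller, by an amount called the {\em synergy gap}. In
\cite{MST1}, each function is nonincreasing along its own feedback at
every state. In \cite{MST2}, pairs with this property are called {\em
pure}, impure pairs are admitted, and a converse theorem produces an
SLFF pair from a hybrid stabilizer with finitely many modes. The pair so
obtained need not be pure. Yet purity is what the classical form of
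backstepping in \cite{MST2} requires and, as we shall see, it frees the
logic from having to act on time. The theory has since been extended in
several directions \cite{Sanfelice,Casau,Wang}, but we know of no
characterization of the systems that have a pure pair. This paper gives
one for smooth control-affine systems with a convex input set.

Asymptotic controllability is known to imply stabilizability by
sample-and-hold feedback \cite{CLSS}, patchy feedback \cite{AB}, and
hybrid feedback \cite{PGT,GPT}. These constructions rely on fast
sampling or timely switching, and in general use infinitely many control
values or modes. A single feedback gives almost global stabilization
\cite{Rifford}. Damping control \cite{JQ} starts, as we do, from a
nonincreasing Lyapunov function, and adds a bracket condition that
prevents stalling. Time-varying feedback weakens that condition
\cite{Coron}, but remains subject to global topological obstructions.
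Here the bracket condition is replaced by asymptotic controllability,
which is necessary. The results are as follows.

$\bullet$ Pure pairs are characterized in Section~\ref{sec:pure} by two
conditions: asymptotic controllability, and the existence of one feedback
with a smooth, proper, nonincreasing Lyapunov function. Near the target,
one needs small controls if the modes are to agree there, and a local
stabilizer if the gap is to be positive. In dimension $n$, $n+2$ modes
suffice. The construction is described in Section~\ref{sec:cover}.

$\bullet$ A pure pair stabilizes the target however sparsely its
switching rule is evaluated, provided the evaluations never cease. See
Section~\ref{sec:slow}.

$\bullet$ On a compact manifold, a pair with positive gap can always be
replaced by a pure pair with $n+1$ modes, and for each $n\geq2$ there is
a single-input system that needs them all. See Section~\ref{sec:modes}.

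$\bullet$ Section~\ref{sec:apps} derives pure pairs for conservative
systems with recurrent drift under the Lie algebra rank condition. It
also shows that, starting from a smooth pure pair, the only obstruction
to backstepping is small-control asymptotic controllability of the
extended system.

Our construction uses the ordered patches of Ancona and Bressan
\cite{AB}. Smoothing a discontinuous feedback at the cost of a thin set
of initial states is in the spirit of \cite{Rifford}. Covering an
$n$-dimensional space by $n+1$ families is a classical device
\cite{Ostrand}, as is summing one Lyapunov function per attracting set
\cite{Conley}. The results assert existence; they do not give
closed-form controllers.

{\em Notation and terminology:} Smooth means $C^\infty$. Throughout, $M$
is a smooth $n$-dimensional manifold without boundary, embedded as a
closed subset of a Euclidean space, and $\nabla$ is the gradient on $M$.
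The target $K\subset M$ is nonempty and compact, and $|z|_K$ is the
distance from $z$ to $K$. A nonnegative function is {\em proper} if its
sublevel sets are compact. Closed-loop vector fields may be merely
continuous, and stability statements refer to all of their solutions.

\section{Pure SLFF pairs}
\label{sec:pure}

Consider the system
\begin{equation}
\dot z=f(z,\omega):=\phi(z)+\psi(z)\omega,\quad z\in M,\ \omega\in U,
\label{eq:plant}
\end{equation}
where $\phi$ and the columns of $\psi$ are smooth vector fields on $M$
and $U\subset\R^m$ is nonempty, closed and convex. A {\em feedback} is a
continuous map $M\to U$.

We recall the definitions of \cite{MST2}, for attractors of product
form. Let $Q$ be a finite set of {\em modes}, let $S\subset Q$ be
nonempty, and put $\X:=Q\times M$ and $\A:=S\times K$. Let
$V:\X\to\R_{\geq0}$ be smooth and proper with zero set $\A$, and let
$\kappa:\X\to U$ be continuous. Write
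\begin{align*}
\dot V(q,z)&:=\langle\nabla V(q,z),f(z,\kappa(q,z))\rangle,\\
\mu_V(q,z)&:=V(q,z)-\min_{s\in Q}V(s,z).
\end{align*}
Suppose that $\dot V\leq0$ on a closed set $\Y\supset\A$, and let
$\E\subset\Y$ be the subset on which $\dot V=0$. Let $\Psi$ be the union
of the solutions of
\begin{equation}
\dot q=0,\qquad \dot z=f(z,\kappa(q,z))
\label{eq:flow}
\end{equation}
that are defined on $\R$ and stay in $\E$. Then $(V,\kappa)$ is an {\em
SLFF pair for $K$} if
\begin{equation}
\mu_V>0\quad\text{on }
\bigl(\Psi\cup\overline{\X\setminus\Y}\bigr)\setminus\A .
\label{eq:gap}
\end{equation}
Its gap {\em exceeds} a function $\delta$ if $\mu_V>\delta$ on the set in
\eqref{eq:gap}. It has a {\em positive gap} if the gap exceeds a
continuous function that is positive on all of $\X$. It is {\em pure} if
$\Y=\X$.

We call a pair {\em matched} if the feedbacks $\kappa(q,\cdot)$,
$q\in S$, agree on $K$. A pure pair is automatically matched when $K$ is
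a point at which $\psi$ is injective, because each of these feedbacks
makes that point an equilibrium.

Three facts from \cite{MST2} will be used.
\begin{itemize}
\item The gap of an SLFF pair exceeds some continuous $\delta\geq0$ that
is positive off $\A$ \cite[Prop.~1]{MST2}.
\item For such a $\delta$, flowing while $\mu_V\leq\delta$ and resetting
$q$ to a minimizer of $V(\cdot,z)$ when $\mu_V\geq\delta$ renders $\A$
globally asymptotically stable \cite[Thm.~2]{MST2}.
\item Suppose a hybrid feedback with mode set $Q$ satisfies the hybrid
basic conditions and renders $\A$ globally asymptotically stable. If its
flow and jump sets cover $\X$ and the jump set is disjoint from $\A$,
then there is an SLFF pair with mode set $Q$ and a positive gap
\cite[Thm.~1]{MST2}.
\end{itemize}

A {\em marginal pair} $(V_0,\kappa_0)$ consists of a smooth, proper
function $V_0:M\to\R_{\geq0}$ with zero set $K$ and a feedback $\kappa_0$
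such that
\[
\langle\nabla V_0(z),f(z,\kappa_0(z))\rangle\leq0\qquad\forall z\in M .
\]
Since $V_0$ may be constant on a large region, this restricts the system
only near $K$ and near infinity. The {\em stall set} of the pair is the
set of points of $M\setminus K$ that lie on a closed-loop solution,
defined on $\R$, along which $V_0$ is constant. By the invariance
principle, $\kappa_0$ renders $K$ locally asymptotically stable if and
only if the stall set misses a neighborhood of $K$.

{\em Steering} refers to piecewise continuous inputs with values in $U$,
on compact time intervals. Asymptotic controllability with small controls
consists of two conditions:
\begin{itemize}
\item[(C1)] Every point of $M$ can be steered into every neighborhood
of $K$.
\item[(C2)] For each $\varepsilon>0$ there is a neighborhood of $K$ from
whose points the steering in (C1) can be done with
$|z(t)|_K<\varepsilon$ and $|\omega(t)-\kappa_0(z(t))|<\varepsilon$
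throughout.
\end{itemize}
Condition (C2) depends on $\kappa_0$ only through its values on $K$. When
these are zero, it is the usual small control property.

\begin{theorem}
\label{thm:main}
{\em (a) System \eqref{eq:plant} has a matched pure SLFF pair for $K$ if
and only if it has a marginal pair for which (C1) and (C2) hold. The SLFF
pair can then be chosen with $n+2$ modes, $S=Q$, and $\mu_V\geq V/2$ on
$\E$.

(b) It has a pure SLFF pair for $K$ with a positive gap if and only if
(C1) holds and it has a marginal pair whose feedback renders $K$ locally
asymptotically stable. The SLFF pair can then be chosen with $n+2$ modes,
$S=Q$, and a gap exceeding a positive constant.

If $\kappa_0$ is smooth, then $\kappa$ can be taken smooth off $\A$ in
(a), and smooth everywhere in (b).}
\end{theorem}

To verify (C1) and (C2) in examples we use the {\em recurrence theorem}
of Lobry and Bonnard \cite{Lobry,Bonnard}; see also \cite[Ch.~8]{AS}.
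Suppose that, on a connected manifold, $\phi$ is complete and has a dense
set of recurrent points, and that $\phi$ and the columns of $\psi$
satisfy the Lie algebra rank condition. Then any point can be steered to
any other with inputs in any prescribed neighborhood of $0$.

\begin{example}[3-D pendulum]
The running example of \cite{MST2} is the system on $\Sp^2\times\R^3$
\[
\dot z=z\times\omega,\qquad
J\dot\omega=J\omega\times\omega+mg\,\nu\times z+\tau ,
\]
with state $(z,\omega)$, input $\tau$, and target the inverted
equilibrium $(-\nu/|\nu|,0)$. The feedback given there cancels gravity.
We instead impose $|\tau|\leq\bar\tau$, with $\bar\tau>0$ arbitrary.

The free motion preserves volume and the energy
$E=\frac12\omega^\top J\omega-mg\,\nu^\top z$, whose sublevel sets are
compact. So its recurrent points are dense. The input fields and their
first brackets with the drift span every tangent space, and (C1) follows.

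The linearization at the target is controllable, so there is a smooth
local stabilizer, vanishing at the target, with a local Lyapunov function
$W$. Obtain $\kappa_0$ by cutting it off outside a small neighborhood of
the target. Take $V_0=\rho_1(W)+\rho_2(E)$ with $\rho_1,\rho_2$ smooth and
nondecreasing. Here $\rho_1$ is positive definite and becomes constant
before the cutoff begins, and $\rho_2$ is unbounded and vanishes at the
energies met on $\supp\kappa_0$. This is a marginal pair.
Theorem~\ref{thm:main}(b) gives a smooth pure SLFF pair with seven modes
and a positive gap that respects the torque bound. \eoe
\end{example}

The next example shows that a marginal pair need not exist, even when an
impure SLFF pair does.

\begin{example}[No pure pair]
\label{ex:none}
On the cylinder $\R\times\Sp^1$, with $U=\R$ and $K=\{(0,0)\}$, let
\[
\dot y=(1-2\cos\theta)y,\qquad\dot\theta=-\sin\theta+\omega\cos\theta .
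\]
In the coordinate $x=\theta-\pi\in[-\pi,\pi]$ we have
$\dot x=\sin x-\omega\cos x$. For small $\varepsilon>0$, use the two modes
\begin{equation}
\begin{aligned}
q=1:&\quad\omega=0\ \text{ while } |x|\geq\varepsilon,\\
q=2:&\quad\omega=1\ \text{ while } |x|\leq2\varepsilon,
\end{aligned}
\label{eq:two}
\end{equation}
and toggle $q$ when the reverse (nonstrict) inequality holds. After at
most two jumps, $q=1$, $\theta\to0$ and $y\to0$. The set $\{1\}\times K$
is globally asymptotically stable, so there is a two-mode SLFF pair with
a positive gap.

On the other hand, $\dot x=\pm1$ at $x=\pm\pi/2$ for every input. Fix a
smooth feedback and $T>0$. By the intermediate value theorem, some
solution with $y(0)=1$ stays in $|x|\leq\pi/2$ on $[0,T]$, and it has
$y(T)\geq e^T$. By uniform approximation the same holds for continuous
feedbacks. Hence there is no marginal pair, and no pure SLFF pair with
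any number of modes. \eoe
\end{example}

\section{Covering by finitely many feedbacks}
\label{sec:cover}

This section states the main step behind Theorem~\ref{thm:main}. Given a
marginal pair, define the open set
\[
B:=\{z:\langle\nabla V_0(z),f(z,u)\rangle<0\text{ for some }u\in U\}.
\]
Call the pair {\em damped} if, on $B$, the feedback $\kappa_0$ is smooth
and $\langle\nabla V_0,f(\cdot,\kappa_0)\rangle<0$.

\begin{lemma}
\label{lem:damp}
{\em Every marginal pair can be made damped by changing $\kappa_0(z)$ by
at most $|z|_K$, without enlarging the stall set. If $\kappa_0$ is smooth,
it can be kept smooth.}
\end{lemma}

In particular, the change preserves (C2) and local asymptotic stability.

A {\em task} $(C,\Omega,r,e)$ consists of a compact set $C$, a number
$r>0$, an open set $\Omega\supset C\cup\{V_0\leq2r\}$ and a tolerance
$e\in(0,\infty]$ with the following property. Each point of $C$ can be
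steered into $\{V_0<r\}$, within $\Omega$, by a piecewise constant input
with $\sup_t|\omega(t)-\kappa_0(z(t))|<e$. One feedback usually cannot
carry out a task, but a number fixed by the dimension can.

\begin{proposition}
\label{prop:cover}
{\em Let $(V_0,\kappa_0)$ be a damped marginal pair. Consider countably
many tasks $(C_j,\Omega_j,r_j,e_j)$, repetitions allowed, and countably
many compact sets $Z_k$, each contained in a countable union of smooth
submanifolds of dimension at most $d$. To each $k$ assign a set $J_k$ of
$d+1$ indices such that $Z_k\subset C_j$ for $j\in J_k$, with each $j$
belonging to finitely many $J_k$.

Then there are feedbacks $\gamma_j$, smooth functions $H_j\geq0$ with
compact support in $\Omega_j$, and levels $r_j<a_j<c_j<2r_j$ such that:
\begin{itemize}
\item[(F1)] $\gamma_j-\kappa_0$ has compact support in
$\Omega_j\cap\{V_0>c_j\}$ and is bounded by $e_j$, and $\gamma_j$ is smooth
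if $\kappa_0$ is;
\item[(F2)] $\langle\nabla H_j,f(\cdot,\gamma_j)\rangle\geq H_j$ on
$\{V_0\geq a_j\}$;
\item[(F3)] for every $k$ and $z\in Z_k$ there is $j\in J_k$ with
$V_0(z)<a_j$ or $H_j(z)>1$.
\end{itemize}}
\end{proposition}

By (F2), $\gamma_j$ carries every point with $H_j>0$ below the level
$a_j$. By (F1), that level is a barrier: the state does not return above
it, however long $\gamma_j$ stays in use.

Theorem~\ref{thm:main} requires infinitely many tasks, one for each scale,
while the number of modes must be finite. The tasks cannot all be given
to the same modes, because a state just below a barrier may have to rise
above it before it can descend. We therefore assign the barriers to
$n+2$ modes in rotation. At each state at most one mode is hindered by its
own barrier, and Proposition~\ref{prop:cover} applies to the other $n+1$.

\section{Hybrid feedback with arbitrarily slow switching}
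\label{sec:slow}

Let $0\leq t_1<t_2<\cdots$ tend to infinity. Between these instants the
closed loop follows \eqref{eq:flow}. At each instant $t_k$,
\begin{equation}
\begin{aligned}
q^+&\in\operatorname*{argmin}_{s\in Q}V(s,z)
 &&\text{if }\mu_V(q,z)\geq\delta(q,z),\\
q^+&=q&&\text{otherwise.}
\end{aligned}
\label{eq:rule}
\end{equation}

\begin{theorem}
\label{thm:slow}
{\em Let $(V,\kappa)$ be a pure SLFF pair whose gap exceeds a continuous
function $\delta\geq0$ that is positive off $\A$. For every sequence
$(t_k)$ as above, each maximal solution of \eqref{eq:flow},
\eqref{eq:rule} exists for all $t\geq0$, and $V$ is nonincreasing and
tends to zero along it.}
\end{theorem}

Under the hypotheses of Theorem~\ref{thm:main}, one family of $n+2$
feedbacks therefore works for every dwell time, with a bound on the
overshoot that does not depend on $(t_k)$. The intervals $t_{k+1}-t_k$ may
be unknown and unbounded. The active feedback still reads $z$
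continuously, and a reset takes effect when it is computed.

A condition close to the existence of a marginal pair is necessary for
such behavior. Since $t_1$ may be arbitrarily large, some mode must by
itself keep $K$ stable and all solutions bounded. A marginal pair asks in
addition for a smooth function that certifies this.

\section{The number of modes}
\label{sec:modes}

\subsection{Compact manifolds}

On a compact manifold, purity costs nothing in generality when the gap is
positive.

\begin{theorem}
\label{thm:compact}
{\em If $M$ is compact, the following are equivalent.
\begin{itemize}
\item[(i)] There is an SLFF pair for $K$ with a positive gap.
\item[(ii)] Condition (C1) holds and some feedback renders $K$ locally
asymptotically stable.
\item[(iii)] There is a pure SLFF pair for $K$ with $n+1$ modes and a
positive gap.
\end{itemize}
In (iii) one can arrange that every mode renders $K$ locally
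asymptotically stable and that the $n+1$ basins of attraction cover $M$.}
\end{theorem}

\subsection{A lower bound}

Purity can, however, cost many modes. For $n\geq2$, let
$p=\lfloor n/2\rfloor$. Give $b\in\Sp^{n-1}\subset\R^n$ the complex
coordinates $b_1,\dots,b_p$ and, if $n$ is odd, one more real coordinate
$b_0$. Put $b_0=0$ if $n$ is even. With $U=\R$, consider
\begin{equation}
\begin{aligned}
\dot b_0&=0,\qquad \dot b_k=\mathrm{i}\,b_k\quad(1\leq k\leq p),\\
\dot\theta&=-\sin\theta+\omega\,\ell(b)\cos\theta,\\
\ell(b)&:=b_0+\textstyle\sum_{k=1}^p\operatorname{Re}\bigl(b_k^{2k-1}\bigr).
\end{aligned}
\label{eq:sharp}
\end{equation}
Since $\ell$ is odd, \eqref{eq:sharp} defines a system on the quotient $M$
of $\Sp^{n-1}\times\Sp^1$ by $(b,\theta)\sim(-b,-\theta)$. This is a compact
$n$-manifold. Let $K=\{\theta=0\}$.

\begin{theorem}
\label{thm:sharp}
{\em The single-input system \eqref{eq:sharp} has an SLFF pair for $K$
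with two modes and a positive gap. The least number of modes in a pure
SLFF pair for $K$ is exactly $n+1$. Moreover, no rule that selects among
$n$ feedbacks at the times $0,2\pi,4\pi,\dots$ makes $K$ globally
attractive.}
\end{theorem}

Thus the count in Theorem~\ref{thm:compact} is optimal, and the count in
Theorem~\ref{thm:main} is within one of optimal. We do not know whether
$n+2$ modes are ever needed.

\subsection{Small stall sets}

Fewer modes suffice when the marginal pair nearly works already.

\begin{theorem}
\label{thm:stall}
{\em Suppose that (C1) holds and that the stall set of a marginal pair is
compact and lies in a countable union of smooth submanifolds of dimension
at most $d$. Then there is a pure SLFF pair for $K$ with $d+2$ modes and a
positive gap.}
\end{theorem}

In particular, under (C1), a design that stalls only at finitely many
undesired equilibria can be completed to a pure pair with a single extra
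mode, regardless of underactuation or input bounds.

\section{Conservative systems and backstepping}
\label{sec:apps}

\subsection{Damping without the Jurdjevic--Quinn condition}

\begin{corollary}
\label{cor:JQ}
{\em Let $M$ be connected and let $U$ be a neighborhood of $0$. Suppose
that $\phi$ has a dense set of recurrent points and conserves a smooth,
proper function $V_0\geq0$ with zero set $K$. If $\phi$ and the columns of
$\psi$ satisfy the Lie algebra rank condition, then there is a pure SLFF
pair for $K$ with $n+2$ modes.}
\end{corollary}

Nothing is assumed about the critical points of $V_0$, or about which
brackets provide the rank.

\subsection{Backstepping with a vanishing gap}

The backstepping theorems of \cite{MST2} lead to a stabilizer when the gap
is positive. Theorem~\ref{thm:main} offers another route: backstep a
single mode, and then rebuild the others. Let $U=\R^m$ and let
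$(V_0,\kappa_0)$ be a marginal pair with $\kappa_0$ smooth, for instance a
mode $q\in S$ of a smooth pure SLFF pair. For the extended system
\begin{equation}
\dot z=\phi(z)+\psi(z)\omega,\qquad\dot\omega=u\in\R^m,
\label{eq:ext}
\end{equation}
put $K_1:=\{(z,\kappa_0(z)):z\in K\}$ and
\begin{equation}
\begin{aligned}
V_1&:=V_0+\tfrac12|\omega-\kappa_0|^2,\\
\kappa_1&:=\kappa_0-\omega-\psi^\top\nabla V_0
 +\mathcal{D}\kappa_0\,(\phi+\psi\omega),
\end{aligned}
\label{eq:bs}
\end{equation}
where $\mathcal{D}\kappa_0$ is the differential of $\kappa_0$.

\begin{corollary}
\label{cor:bs}
{\em (a) In this setting, \eqref{eq:ext} has a pure SLFF pair for $K_1$ if
and only if it satisfies (C1) and (C2) relative to $K_1$ and $\kappa_1$.
In that case $n+m+2$ modes suffice.

(b) Let $M$ be connected, $U=\R^m$ and $\phi=0$, and let the columns of
$\psi$ satisfy the Lie algebra rank condition. For every $l\geq0$, the
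system with $l$ integrators in front of each input has a pure SLFF pair
for $K\times\{0\}$ with $n+lm+2$ modes.}
\end{corollary}

Part (b) includes the stabilization of a point at which $\psi$ has rank
$m<n$. There, Brockett's obstruction \cite{Brockett} rules out a local
stabilizer, so no SLFF pair has a positive gap.

\begin{thebibliography}{99}

\bibitem{MST1} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel,
``Synergistic Lyapunov functions and backstepping hybrid feedbacks,'' in
{\em Proc. American Control Conf.}, 2011.

\bibitem{MST2} C.~G. Mayhew, R.~G. Sanfelice, and A.~R. Teel, ``Further
results on synergistic Lyapunov functions and hybrid feedback design
through backstepping,'' in {\em Proc. IEEE Conf. Decision and Control},
2011; arXiv version, September 2020.

\bibitem{Sanfelice} R.~G. Sanfelice, {\em Hybrid Feedback Control}.
Princeton Univ. Press, 2021.

\bibitem{Casau} P.~Casau, R.~G. Sanfelice, and C.~Silvestre, ``Robust
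synergistic hybrid feedback,'' {\em IEEE Trans. Automat. Control}, 2024.

\bibitem{Wang} M.~Wang and A.~Tayebi, ``Hybrid feedback for affine
nonlinear systems with application to global obstacle avoidance,''
arXiv:2305.04104.

\bibitem{CLSS} F.~H. Clarke, Yu.~S. Ledyaev, E.~D. Sontag, and A.~I.
Subbotin, ``Asymptotic controllability implies feedback stabilization,''
{\em IEEE Trans. Automat. Control}, vol.~42, pp. 1394--1407, 1997.

\bibitem{AB} F.~Ancona and A.~Bressan, ``Patchy vector fields and
asymptotic stabilization,'' {\em ESAIM Control Optim. Calc. Var.}, vol.~4,
pp. 445--471, 1999.

\bibitem{PGT} C.~Prieur, R.~Goebel, and A.~R. Teel, ``Hybrid feedback
control and robust stabilization of nonlinear systems,'' {\em IEEE Trans.
Automat. Control}, vol.~52, 2007.

\bibitem{GPT} R.~Goebel, C.~Prieur, and A.~R. Teel, ``Smooth patchy control
Lyapunov functions,'' {\em Automatica}, vol.~45, 2009.

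\bibitem{Rifford} L.~Rifford, ``Stratified semiconcave control-Lyapunov
functions and the stabilization problem,'' {\em Ann. Inst. H. Poincar\'e
Anal. Non Lin\'eaire}, vol.~22, 2005.

\bibitem{JQ} V.~Jurdjevic and J.~P. Quinn, ``Controllability and
stability,'' {\em J. Differential Equations}, vol.~28, 1978.

\bibitem{Coron} J.-M. Coron, ``Linearized control systems and applications
to smooth stabilization,'' {\em SIAM J. Control Optim.}, vol.~32, 1994.

\bibitem{Ostrand} P.~A. Ostrand, ``Covering dimension in general spaces,''
{\em General Topology Appl.}, vol.~1, 1971.

\bibitem{Conley} C.~Conley, {\em Isolated Invariant Sets and the Morse
Index}. Amer. Math. Soc., 1978.

\bibitem{Lobry} C.~Lobry, ``Controllability of nonlinear systems on compact
manifolds,'' {\em SIAM J. Control}, vol.~12, 1974.

\bibitem{Bonnard} B.~Bonnard, ``Contr\^olabilit\'e des syst\`emes non
lin\'eaires,'' {\em C. R. Acad. Sci. Paris}, vol.~292, 1981.

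\bibitem{AS} A.~A. Agrachev and Yu.~L. Sachkov, {\em Control Theory from the
Geometric Viewpoint}. Springer, 2004.

\bibitem{Brockett} R.~W. Brockett, ``Asymptotic stability and feedback
stabilization,'' in {\em Differential Geometric Control Theory}.
Birkh\"auser, 1983, pp. 181--191.

\bibitem{MT} C.~G. Mayhew and A.~R. Teel, ``On the topological structure of
attraction basins for differential inclusions,'' {\em Systems Control
Lett.}, vol.~60, 2011.

\end{thebibliography}

\section{Appendices}

\subsection{Proof of Lemma \ref{lem:damp}}

Since $\nabla V_0=0$ on $K$, the sets $B$ and $K$ are disjoint. For
$z\in B$, move slightly from $\kappa_0(z)$ toward an input that strictly
decreases $V_0$. This gives $u\in U$ with
\[
\langle\nabla V_0(z),f(z,u)\rangle<0,\quad
|u-\kappa_0(z)|<\operatorname{dist}(z,M\setminus B).
\]
With $u$ fixed, both inequalities persist near $z$. Take a countable,
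locally finite, smooth partition of unity $(\beta_i)$ on $B$, with compact
supports, and inputs $u_i$ satisfying them on $\supp\beta_i$. Replace
$\kappa_0$ by
\[
\kappa_0+\textstyle\sum_i\varepsilon_i\beta_i(u_i-\kappa_0),
\qquad\varepsilon_i\in(0,1].
\]
This is a feedback, it differs from $\kappa_0$ by at most
$\operatorname{dist}(z,M\setminus B)\leq|z|_K$, and it strictly decreases
$V_0$ on $B$. With all $\varepsilon_i=1$ it is smooth on $B$. If $\kappa_0$
is smooth, choose instead $\varepsilon_i$ so small that the series
converges with all derivatives. A solution of the new closed loop along
which $V_0$ is constant avoids $B$, and so also solves the old one. \eop

\subsection{Proof of Proposition \ref{prop:cover}}

{\em Step 1: tube functions.} Let $X$ be a smooth vector field on an open
set $O$, with local flow $\Phi$. Suppose that the solution from $p\in O$
reaches an open set $D$ at a time $T>0$. We claim that there is a smooth
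$h\geq0$, compactly supported in $O$, with
\begin{equation}
h(p)>1,\qquad\langle\nabla h,X\rangle\geq h\ \text{ on }O\setminus D .
\label{eq:tube}
\end{equation}
Take a bump function $\beta\geq0$ with $\beta(p)>0$, whose support is so
small that $\Phi_t$ is defined on it for $t\in[0,T]$ and
$\Phi_T(\supp\beta)\subset D$. Put $\beta_t=\beta\circ\Phi_{-t}$, extended by
zero, and $h=\int_0^Te^t\beta_t\,dt$. Since
$\langle\nabla\beta_t,X\rangle=-\partial_t\beta_t$, integration by parts
gives
\[
\langle\nabla h,X\rangle=h+\beta-e^T\beta_T .
\]
A positive multiple of $h$ satisfies \eqref{eq:tube}.

{\em Step 2: ideal paths.} Fix a task $(C,\Omega,r,e)$ and put
$h_0:=2-V_0/r$, so that $\{h_0>1\}=\{V_0<r\}$. For each point of $C$, apply
Step~1 to the constant pieces of its steering input, from last to first.
For a piece with value $u$ use $X=f(\cdot,u)$ and
$O=\Omega\cap\{|u-\kappa_0|<e\}$. For $D$ use the set on which the function
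just constructed (initially $h_0$) exceeds $1$.

By compactness of $C$, finitely many of these chains suffice. Listing them
one after another gives inputs $u_1,\dots,u_L\in U$ and smooth functions
$h_1,\dots,h_L\geq0$, with $\supp h_i$ a compact subset of
$\Omega\cap\{|u_i-\kappa_0|<e\}$, such that
$C\subset\bigcup_{i=0}^L\{h_i>1\}$ and, for $i\geq1$,
\begin{equation}
\langle\nabla h_i,f(\cdot,u_i)\rangle\geq h_i
\quad\text{wherever }\max_{l<i}h_l\leq1 .
\label{eq:patch}
\end{equation}
We also write $u_0$ for the feedback $\kappa_0$.

Choose thresholds $\alpha=(\alpha_0,\dots,\alpha_L)\in(0,1)^{L+1}$ and put
$c:=(2-\alpha_0)r\in(r,2r)$. The {\em index} of a point $y$ is the least
$i$ with $h_i(y)\geq\alpha_i$. Every point of $C$ has an index, and index
$0$ means $V_0\leq c$.

From a point of index $i\geq1$, apply the constant input $u_i$ until some
$h_l$ with $l<i$ reaches $\alpha_l$. We call this a {\em stage}. During a
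stage $h_i$ grows at least exponentially, by \eqref{eq:patch}. Hence the
solution stays in $\supp h_i$, and the stage ends after a finite positive
time at a point of smaller index. Continuing until the index is $0$
defines the {\em ideal path} of $z\in C$.

Call $z$ {\em regular} for $\alpha$ if:
\begin{itemize}
\item[(R1)] $h_i(z)>\alpha_i$, where $i$ is the index of $z$;
\item[(R2)] at the end of each stage, with input $u_i$, exactly one $l<i$
has $h_l=\alpha_l$, and $\langle\nabla h_l,f(\cdot,u_i)\rangle>0$ there.
\end{itemize}

{\em Step 3: general position.} We show that the thresholds of all tasks
can be chosen so that every $z\in Z_k$ is regular for some task
$j\in J_k$.

First consider a single task and a point $z\in C$ that is not regular. We
claim that there are a nonempty set of indices $I$, a smooth map $F$ from
an open subset of $M\times\R^s$ to $\R^I$, and $t\in\R^s$, such that
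\begin{equation}
F(z,t)=(\alpha_i)_{i\in I},\qquad
\operatorname{rank}\partial_tF(z,t)<|I| .
\label{eq:crit}
\end{equation}
Moreover, $(I,F)$ belongs to a finite list that does not depend on
$\alpha$.

If (R1) fails, take $s=0$ and $F=h_i$. Otherwise let stage $s$ be the
first at which (R2) fails. Let $i_1>\dots>i_s$ be the indices of the first
$s$ stages, and let $t$ be the vector of their durations. For variable
$(z,t)$, let $y_\nu(z,t)$ be the point reached from $z$ by applying
$u_{i_1},\dots,u_{i_\nu}$ for the times $t_1,\dots,t_\nu$. The components of
$F$ are $h_{i_{\nu+1}}(y_\nu)$ for $\nu<s$, together with $h_l(y_s)$ for each
$l<i_s$ that attains its threshold at the end of stage $s$. These indices
are distinct. If there are two or more such $l$, then $|I|>s$. If there is
only one, then $|I|=s$ and the crossing is tangential, so
$\partial F/\partial t_s=0$. In both cases \eqref{eq:crit} holds.

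Now let $\Sigma$ be one of the submanifolds covering $Z_k$, and suppose that
$z\in Z_k\cap\Sigma$ is regular for none of the $d+1$ tasks in $J_k$. Combine
the corresponding maps into
\[
\bigl(z,(t^j)_{j\in J_k}\bigr)\longmapsto
\bigl(F^j(z,t^j)\bigr)_{j\in J_k},\qquad z\in\Sigma .
\]
By \eqref{eq:crit}, the derivatives with respect to the times span a
subspace of codimension at least $d+1$. The variable $z$ adds at most $d$ to
the rank. So the selected thresholds form a critical value of this smooth
map. By the theorems of Sard and Fubini, this confines the thresholds of
these $d+1$ tasks to a null set.

There are only countably many choices of $k$, $\Sigma$ and the maps $F^j$.
Thresholds drawn independently and uniformly for all tasks therefore have
the required property with probability one. Fix such a choice.

{\em Step 4: smoothing.} Return to a single task. Let
$\vartheta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$
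on $[-1,\infty)$. For $0<2\eta<\min_i\alpha_i$, put
$\vartheta_i=\vartheta((h_i-\alpha_i)/\eta)$ and
\[
g_{L+1}=\kappa_0,\qquad
g_i=\vartheta_iu_i+(1-\vartheta_i)g_{i+1}\quad(0\leq i\leq L).
\]
Set $\gamma^\eta:=g_0$. Its value at $z$ is a convex combination of
$\kappa_0(z)$ and those $u_i$, $i\geq1$, for which $z\in\supp h_i$. It equals
$\kappa_0$ on $\{V_0\leq c+\eta r\}$. Thus it is a feedback satisfying (F1).

Let $\Omega^\eta$ be the largest open subset of $\Omega$ on which
$\gamma^\eta$ is smooth. Call a point {\em successful} if it lies in
$\{V_0<c\}$, or if its solution under $\gamma^\eta$ reaches that set without
leaving $\Omega^\eta$. We claim that each regular point has a neighborhood
all of whose points are successful for all small $\eta$.

Call the initial point of an ideal path and the ends of its stages {\em
vertices}. We prove the following for each vertex $y$ of the path of a
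regular point, working backward:
\begin{itemize}
\item[(P)] If $i$ is the index of $y$, there is a neighborhood $W$ of $y$
such that, for all small $\eta$, every point of $W\cap\{h_i\geq\alpha_i\}$ is
successful.
\end{itemize}
At the initial vertex, (P) and (R1) give the claim.

The last vertex has index $0$. If $V_0(y)<c$, then (P) is trivial. Otherwise
$y$ ends a stage, and (R2) gives $y\in B$. Take $W=B\cap\Omega$. On $W$ the
feedback $\gamma^\eta$ is smooth. Where $V_0=c$ it equals $\kappa_0$, which
strictly decreases $V_0$ there. This proves (P).

Next consider a stage with input $u_i$ from $y$ to $y^+$, where $y^+$ has
index $l$ and satisfies (P) with a neighborhood $W^+$. Both $f(\cdot,u_i)$
and $f(\cdot,u_l)$ strictly increase $h_l$ at $y^+$. For the first field
this is (R2). For the second it follows from \eqref{eq:patch} if $l\geq1$,
and from $y^+\in B$ if $l=0$.

Shrink $W^+$ to an open set with compact closure on which these two strict
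inequalities hold, $h_i>\alpha_i$, and $h_\nu<\alpha_\nu$ for $\nu<i$,
$\nu\neq l$. If $l=0$, this entails $W^+\subset B$. For small $\eta$,
\[
\gamma^\eta=\vartheta_lu_l+(1-\vartheta_l)u_i\quad\text{on }W^+,
\]
so $W^+\subset\Omega^\eta$. Because $f$ is affine in the input, $h_l$
increases in $W^+$ at a rate bounded below by a positive constant
independent of $\eta$. The speed is bounded above independently of $\eta$.
Hence $y^+$ has a neighborhood $W'$, independent of $\eta$, from which
solutions reach $\{h_l\geq\alpha_l\}$ before leaving $W^+$. All points of $W'$
are successful.

Choose a time $t'$, before the end of the stage, at which the ideal path
is in $W'$. For $y'$ near $y$, the solution from $y'$ with input $u_i$ is in
$W'$ at time $t'$. On $[0,t']$ it keeps each $h_\nu$, $\nu<i$, below
$\alpha_\nu$ by a uniform margin. If also $h_i(y')\geq\alpha_i$, then
$h_i\geq\alpha_i$ along it, by \eqref{eq:patch}. For small $\eta$ we therefore
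have $\gamma^\eta=u_i$ in a neighborhood of this solution. So $y'$ is
successful, which proves (P) at $y$.

{\em Step 5: conclusion.} By Steps 3 and 4, each compact set $Z_k$ is
covered by finitely many neighborhoods, each successful for some task in
$J_k$ when $\eta$ is small. Each task occurs in finitely many $J_k$, so we
can fix one sufficiently small $\eta$ for it. This defines $\gamma_j$ and
$c_j$.

Let $z\in Z_k$ be successful for $j\in J_k$. If $V_0(z)<c_j$, choose
$a_z\in(r_j,c_j)$ above $V_0(z)$ and put $h_z=0$. Otherwise choose
$a_z\in(r_j,c_j)$ such that the solution from $z$ reaches $D=\{V_0<a_z\}$
within $O=\Omega_j^\eta$, and let $h_z$ be given by Step~1 with
$X=f(\cdot,\gamma_j)$. In both cases the open set
$\{V_0<a_z\}\cup\{h_z>1\}$ contains $z$. Select a finite subcover of each
$Z_k$. Let $H_j$ be the sum of the finitely many selected $h_z$ that belong
to task $j$, and take $a_j\in(r_j,c_j)$ at least as large as the
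corresponding $a_z$. Then (F2) and (F3) hold. \eop

\subsection{Proof of Theorem \ref{thm:main}}

{\em Necessity.} Any mode $q\in S$ of a pure pair is a marginal pair
$(V_0,\kappa_0)$. Apply Theorem~\ref{thm:slow}, which is proved
independently below, with $t_k=k$ and with an initial mode that minimizes
$V(\cdot,z)$. This gives (C1). If $z$ is close to $K$, then $V$ stays small
along the solution. So the state stays close to $K$ and only modes in $S$
are used. For a matched pair this gives (C2).

If the gap exceeds a positive $\delta$, then
$\mu_V(q,z)\leq V(q,z)<\delta(q,z)$ for $z$ near $K$. Hence the stall set of
mode $q$ misses a neighborhood of $K$, and that mode renders $K$ locally
asymptotically stable.

{\em Building blocks.} By Lemma~\ref{lem:damp} we may assume that the
marginal pair is damped. Let $\chi$ be smooth and nonincreasing, with
$\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Given the output of
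Proposition~\ref{prop:cover}, let $\lambda_j$ be smooth and nondecreasing,
equal to $0$ on $(-\infty,a_j]$ and to $1$ on $[c_j,\infty)$. For
$\varepsilon_j\in(0,1)$ put
\begin{equation}
T_j:=\lambda_j(V_0)\bigl[(1-\varepsilon_j)\chi(H_j)
+\varepsilon_je^{-H_j}\bigr]\in[0,1].
\label{eq:T}
\end{equation}
The bracket has a negative derivative with respect to $H_j$. Under any
feedback that equals $\gamma_j$ on $\Omega_j\cap\{V_0\geq a_j\}$, properties
(F1)--(F3) give:
\begin{itemize}
\item[(T1)] $\dot T_j\leq0$ on $M$;
\item[(T2)] if $V_0(z)\geq c_j$ and $\dot T_j(z)=0$, then $H_j(z)=0$ and
$T_j(z)=1$;
\item[(T3)] each $z\in Z_k$ has $T_j(z)\leq\varepsilon_j$ for some $j\in J_k$.
\end{itemize}

{\em Sufficiency in (a).} Choose levels $r_j>0$, $j\in\Z$, with
$r_{j+1}>2r_j$ and the following property. Every point of $\{V_0\leq2r_j\}$
can be steered into every neighborhood of $K$ within $\{V_0<r_{j+1}\}$, and
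for $j<0$ this can be done with $\sup|\omega-\kappa_0|<2^j$.

Start from $r_0=1$. The levels with $j<0$ are chosen successively using
(C2). For those with $j>0$, use (C1) and compactness: finitely many inputs
steer a given compact set, along uniformly bounded solutions, into the
neighborhood that (C2) provides for $\varepsilon=1$. By uniform
approximation, all inputs may be taken piecewise constant.

Put $N=n+2$ and apply Proposition~\ref{prop:cover} with $d=n$ to
\begin{gather*}
C_j=\{V_0\leq2r_{j+N-1}\},\qquad\Omega_j=\{V_0<r_{j+N}\},\\
Z_k=\{2r_k\leq V_0\leq2r_{k+1}\},\quad J_k=\{k-n,\dots,k\}.
\end{gather*}
The tolerance is $e_j=2^{j+N-1}$ if $j+N-1<0$, and $e_j=\infty$ otherwise.
The sets $Z_k$ cover $M\setminus K$.

Choose weights $w_j>0$ with $w_{j+1}\geq5w_j$, so that
$\sum_{i<j}w_i\leq w_j/4$. For $j<0$, take $w_j$ so small that both
$w_j\lambda_j(V_0)\chi(H_j)$ and $w_j\lambda_j(V_0)e^{-H_j}$ have $C^{|j|}$ norm
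at most $2^j$. This is possible because these functions are constant
outside a compact set. Then put $\varepsilon_j=w_{j-N+1}/(4w_j)$. With
$Q=\{1,\dots,N\}$ and congruences taken modulo $N$, define
\begin{equation}
\begin{aligned}
V(q,\cdot)&:=\sum_{j\equiv q}w_jT_j,\\
\kappa(q,\cdot)&:=\kappa_0+\sum_{j\equiv q}(\gamma_j-\kappa_0).
\end{aligned}
\label{eq:pair}
\end{equation}

The terms of the second sum are supported in the disjoint sets
$\{c_j<V_0<r_{j+N}\}$, which form a locally finite family off $K$. Also
$e_j\to0$ as $j\to-\infty$. So $\kappa(q,\cdot)$ is a feedback, equal to
$\kappa_0$ on $K$, and smooth off $K$ if $\kappa_0$ is smooth. For $j\equiv q$
it equals $\gamma_j$ on $\Omega_j\cap\{V_0\geq a_j\}$.

In the first sum, the part with $j\geq0$ is locally finite, and the part
with $j<0$ converges with all derivatives. So $V$ is smooth. Each $T_j$
vanishes on $K$ and equals $1$ on $\{V_0\geq r_{j+N}\}$. So $V$ is proper and
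has zero set $Q\times K$. By (T1), $\dot V\leq0$ everywhere.

It remains to bound the gap. Let $z\in Z_k$, take $j\in J_k$ as in (T3), and
let $s\equiv j$. The terms of $V(s,z)$ with index above $j$ vanish, since
$j+N\geq k+2$. Those with index below $j$ have index at most $k-N$. Hence
\begin{equation}
V(s,z)\leq\varepsilon_jw_j+\sum_{i\leq k-N}w_i\leq\tfrac12w_{k-N+1}.
\label{eq:low}
\end{equation}
Now suppose that $\dot V(q,z)=0$. By (T1), $\dot T_i(z)=0$ for all
$i\equiv q$. One such $i$ lies in $\{k-N+1,\dots,k\}$, and it satisfies
$V_0(z)\geq2r_k>c_i$. By (T2), $V(q,z)\geq w_i\geq w_{k-N+1}$. Together with
\eqref{eq:low}, this gives $\mu_V(q,z)\geq V(q,z)/2>0$.

{\em Sufficiency in (b).} The local stabilizer provides (C2), so the
preceding construction applies. Choose $j_0$ such that all solutions under
$\kappa_0$ from $\{V_0\leq r_{j_0+N}\}$ converge to $K$. Delete from both sums
in \eqref{eq:pair} the terms with $j<j_0$, and call the results $\tilde V$
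and $\kappa$. The feedback $\kappa$ is now smooth if $\kappa_0$ is. Put
$V=\rho(V_0)+\tilde V$, where $\rho$ is smooth, nondecreasing, positive
definite, and constant on $[r_{j_0},\infty)$. Every mode uses $\kappa_0$ on
$\{V_0\leq r_{j_0}\}$. Thus $V$ is smooth and proper, has zero set
$Q\times K$, and satisfies $\dot V\leq0$ and $\mu_V=\mu_{\tilde V}$.

Let $(q,z)\in\Psi\setminus\A$ with $z\in Z_k$, and let $j$ be the least
retained index congruent to $q$. Mode $q$ uses $\kappa_0$ on a neighborhood
of $\{V_0\leq c_j\}$, so all of its solutions from that set converge to $K$.
Since $V$ is constant and positive along some solution through $(q,z)$, we
must have $V_0(z)>c_j$. Therefore the largest $i\equiv q$ with
$c_i\leq V_0(z)$ satisfies $i\geq j_0$ and $i\geq k-N+1$. By (T2),
$\tilde V(q,z)\geq w_i$.

If $k\geq j_0+n$, all indices in $J_k$ are retained, and \eqref{eq:low} holds
for $\tilde V$. If $k<j_0+n$, the mode $s\equiv j_0+n+1$ has
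$\tilde V(s,z)=0$. In both cases $\mu_V(q,z)\geq w_i/2\geq w_{j_0}/2$. \eop

\subsection{Proof of Theorem \ref{thm:slow}}

By purity $V$ does not increase during flows, and \eqref{eq:rule} does not
increase it either. So a maximal solution stays in a compact set and exists
for all time, and $V$ decreases to a limit $v$ along it.

Suppose that $v>0$. Then $\delta$ is bounded below along the solution by a
positive constant, and each reset lowers $V$ by at least that constant.
Hence there are finitely many resets, and $q$ is eventually constant. The
limit set $\Lambda$ of $z(t)$ is nonempty and compact, and $V(q,\cdot)=v$ on
it. Each of its points lies on a solution of \eqref{eq:flow} that is defined
on $\R$ and stays in $\Lambda$. Thus $\{q\}\times\Lambda\subset\Psi\setminus\A$,
and $\mu_V>\delta$ near this set. This forces a reset at every late instant
$t_k$, a contradiction. \eop

\subsection{Proof of Theorem \ref{thm:compact}}

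Clearly (iii) implies (i). Assume (i), with the gap exceeding a positive
$\delta$. The controller of \cite[Thm.~2]{MST2} lowers $V$ by at least
$\min\delta>0$ at each jump. So its solutions jump finitely often, and they
establish (C1). For $q\in S$ we have $\mu_V\leq V<\delta$ on a neighborhood of
$\{q\}\times K$. This neighborhood therefore lies in $\Y$ and meets $\Psi$
only in $\A$. The invariance principle gives (ii).

Assume (ii), and let $\kappa_0$ be the local stabilizer. By the converse
Lyapunov theorem \cite[Cor.~13]{MT}, its basin carries a smooth, proper
function $W\geq0$ with zero set $K$ and $\dot W\leq-W$. Compose $W$ with a
smooth, nondecreasing, positive definite function that is eventually
constant, and extend by that constant. This gives a marginal pair, which
we make damped.

Choose $r$ such that all solutions under $\kappa_0$ from $\{V_0\leq2r\}$
converge to $K$. By (C1), $(M,M,r,\infty)$ is a task. Apply
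Proposition~\ref{prop:cover} to $n+1$ copies of it, indexed by $Q$, with the
single set $Z=M$. Use \eqref{eq:T} with $\varepsilon_q=1/2$, and put
\[
V(q,\cdot)=\rho(V_0)+T_q,\qquad\kappa(q,\cdot)=\gamma_q ,
\]
where $\rho$ is smooth, nondecreasing, positive definite, and constant on
$[r,\infty)$. Then $\dot V\leq0$ everywhere.

If $(q,z)\in\Psi\setminus\A$, then $V_0(z)>c_q$, as in the proof of
Theorem~\ref{thm:main}(b). So $T_q(z)=1$ by (T2), and $\mu_V(q,z)\geq1/2$ by
(T3). This proves (iii). Every mode equals $\kappa_0$ near $K$. By (F2) and
(F3), each point is carried by some $\gamma_q$ into $\{V_0<a_q\}$, from which
it converges to $K$. So the basins cover $M$. \eop

\subsection{Proof of Theorem \ref{thm:sharp}}

Put $x=\theta-\pi$, so that $\dot x=\sin x-\omega\,\ell(b)\cos x$ and the
identification becomes $(b,x)\sim(-b,-x)$.

{\em Two impure modes.} Use the controller \eqref{eq:two}. For small
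$\varepsilon$, no solution in mode $2$ stays in $|x|\leq2\varepsilon$ for a time
$2\pi$. Otherwise, letting $\varepsilon\to0$, we would obtain a solution with
$x\equiv0$, and hence $\ell(b(t))\equiv0$, on $[0,2\pi]$. But the terms of
$\ell(b(t))$ have the distinct frequencies $0,1,3,\dots,2p-1$, and their
amplitudes are not all zero.

In mode $1$, $|x|$ increases to $\pi$. So solutions jump at most twice, and
$\{1\}\times K$ is globally asymptotically stable. By \cite[Thm.~1]{MST2}
there is a two-mode SLFF pair with a positive gap. By
Theorem~\ref{thm:compact} there is a pure one with $n+1$ modes.

{\em Lower bound.} We claim that, for any $n$ feedbacks, there is a point
$z\notin K$ through which each closed loop has a $2\pi$-periodic solution.

Suppose first that the feedbacks are smooth. Lift the system to
$\Sp^{n-1}\times\R$, and let $\Delta_q(b,x)$ be the change in $x$ over the time
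$2\pi$, under feedback $q$, from the initial state $(b,x)$. By symmetry,
$\Delta_q(-b,-x)=-\Delta_q(b,x)$. Since $\dot x=\pm1$ at $x=\pm\pi/2$ for every
input,
\[
\Delta_q(b,-\pi/2)<0<\Delta_q(b,\pi/2).
\]
Restrict $\Delta=(\Delta_1,\dots,\Delta_n)$ to $|x|\leq\pi/2$. Extend it to
$|x|\leq\pi$ by interpolating linearly to the constant values
$\pm(1,\dots,1)$ at $x=\pm\pi$. This adds no zeros. Collapsing each end of
$\Sp^{n-1}\times[-\pi,\pi]$ to a point gives a continuous odd map
$\Sp^n\to\R^n$. By the Borsuk--Ulam theorem it has a zero, which satisfies
$|x|<\pi/2$. As $b(t)$ has period $2\pi$, this proves the claim in the smooth
case.

For continuous feedbacks, approximate uniformly by smooth ones and pass to
the limit in the $n$ periodic solutions using the Arzel\`a--Ascoli theorem.
The limit point has $|x|\leq\pi/2$, so it is not in $K$.

From this point $z$, every rule that selects among the $n$ feedbacks at
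multiples of $2\pi$ admits a solution that keeps returning to $z$. Finally,
suppose that a pure pair has at most $n$ modes, and apply the claim to its
feedbacks, repeated if necessary. Each $V(q,\cdot)$ is nonincreasing, hence
constant, along the periodic solution of mode $q$. So
$(q,z)\in\Psi\setminus\A$ for every $q$. For a mode that minimizes
$V(\cdot,z)$, this contradicts \eqref{eq:gap}. \eop

\subsection{Proof of Theorem \ref{thm:stall}}

Let $R$ be the given stall set. Make the pair damped; the new stall set is
contained in $R$. Choose $r$ with $V_0>2r$ on $R$. Then all solutions under
$\kappa_0$ from $\{V_0\leq2r\}$ converge to $K$. Apply
Proposition~\ref{prop:cover} to $d+1$ copies of the task $(R,M,r,\infty)$,
indexed by $q=1,\dots,d+1$, with the single set $Z=R$.

Choose $\bar c>2r$ such that $\{V_0<\bar c\}$ contains $R$ and the supports of
all $\gamma_q-\kappa_0$. Let $\rho$ be smooth, nondecreasing and positive
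definite, with $\rho=r$ on $[r,\bar c]$ and $\rho(s)\geq s-\bar c$ for all $s$.
Take $\varepsilon_q=r/(2\bar c+4)$ in \eqref{eq:T}. Let mode $0$ be
$(V_0,\kappa_0)$, and for $q\geq1$ put
\[
V(q,\cdot)=\rho(V_0)+(\bar c+2)T_q,\qquad\kappa(q,\cdot)=\gamma_q .
\]
Then $V$ is proper, has zero set $Q\times K$, and satisfies $\dot V\leq0$.

Let $(q,z)\in\Psi\setminus\A$. If $q=0$, then $z\in R$, and (T3) gives a mode
$s$ with $V(s,z)\leq3r/2$. So $\mu_V(0,z)\geq r/2$. If $q\geq1$, then
$V_0(z)>c_q$ and $T_q(z)=1$, as before. So
$\mu_V(q,z)\geq V(q,z)-V_0(z)\geq2$. \eop

\subsection{Proofs of Corollaries \ref{cor:JQ} and \ref{cor:bs}}

In Corollary~\ref{cor:JQ}, $(V_0,0)$ is a marginal pair and $\phi$ is
complete. The recurrence theorem on $M$ gives (C1). For $c>0$, each
component of $\{V_0<c\}$ is invariant under $\phi$, and the components that
meet $K$ form a neighborhood of $K$. The recurrence theorem on these
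components, with $c$ and the inputs small, gives (C2). Now apply
Theorem~\ref{thm:main}(a).

In Corollary~\ref{cor:bs}(a), the functions \eqref{eq:bs} satisfy
\[
\dot V_1=\langle\nabla V_0,f(\cdot,\kappa_0)\rangle-|\omega-\kappa_0|^2\leq0,
\]
so they form a smooth marginal pair for $K_1$. The feedback of any marginal
pair for $K_1$ leaves $K_1$ forward invariant. It thus maintains
$\omega=\kappa_0(z)$ there, and so equals
$\mathcal{D}\kappa_0\,f=\kappa_1$ on $K_1$. Consequently every pure pair for
$K_1$ is matched, and (C2) is the same condition for all marginal pairs.
Theorem~\ref{thm:main}(a) gives the equivalence.

In part (b), start from $\kappa_0=0$ and any smooth, proper $V_0$ with zero
set $K$. Applying \eqref{eq:bs} $l$ times gives a marginal pair for
$K\times\{0\}$ whose feedback vanishes on that set. To steer, first bring the
integrators to rest in unit time. If their initial state is small, this
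takes a small input and moves $z$ only slightly. By Chow's theorem, $z$ can
then be joined to $K$ by finitely many arcs of the columns of $\pm\psi$,
within any connected open set that contains $z$ and meets $K$. Traverse each
arc with a smooth speed that vanishes near its ends. Slowing down makes
$\omega$ and its first $l$ derivatives as small as desired. Hence (C1) and
(C2) hold, and Theorem~\ref{thm:main}(a) applies. \eop

\end{document}
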